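\documentclass[11pt]{article}
\usepackage{a4}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathcal R}
\newcommand{\A}{\mathbf A}
\newcommand{\I}{\mathbf I}
\newcommand{\Ex}{\mathbf E\,}
\newcommand{\Pb}{\mathbf P}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\Ann}{Ann}

\begin{document}

\title{Double circulant codes of Kasami length achieve erasure capacity
under bit decoding whenever their minimum distance grows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random binary $[2n,n]$ double circulant codes are known to be very good when
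$2$ is a primitive root modulo $n$. We ask which individual codes of this
family fail to correct erasures as well as a random code. We show that, when
$2$ is a primitive root modulo $n$ or $n$ is a power of $2$, a sequence of
double circulant codes achieves the capacity of the erasure channel under bit
decoding if and only if its minimum distance tends to infinity, however slowly.
Nothing else is assumed about the circulant. This follows from a formula that
holds for every quasi-cyclic or quasi-abelian code of bounded index, at every
length $N$: up to $\eps N$, its conditional entropy on the erasure channel is
determined by its intersections with the invariant codes spanned by words of
bounded weight.
\end{abstract}

\section{Introduction}

A binary double circulant code is a $[2n,n]$ code with parity-check matrix
$[\I_n\,|\,\A]$, where $\A$ is circulant. Chen, Peterson and Weldon
\cite{cpw} proved that such codes meet the Gilbert--Varshamov bound when $n$ is
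a prime modulo which $2$ is primitive. Kasami \cite{kas} passed to prime powers
with the same property, of which there are infinitely many; we call these
\emph{Kasami lengths}. Gaborit and Z\'emor \cite{gz} showed that at these
lengths, if the prime is large enough, a random double circulant code beats the
bound by a factor linear in $n$. That factor has since been obtained without
symmetry \cite{yz}.

All these arguments average over $\A$ and say nothing about a given code. We ask
instead \emph{which} double circulant codes fail to behave like random ones,
and we answer the question for the erasure channel. A codeword of bounded weight
is an obvious cause of failure, since a constant fraction of its shifts will be
entirely erased. We prove that at Kasami lengths, and at powers of $2$, there is
no other cause: {\bf every} sequence of double circulant codes with minimum
distance $d\to\infty$ achieves capacity under bit decoding. When $n$ is a prime
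with $2$ primitive, it follows that only polynomially many of the $2^n$ codes
miss capacity by a given margin.

For linear codes in general, a large minimum distance makes the decoding
threshold sharp \cite{tz} but does not place it at capacity. The known way of
placing it there by symmetry is due to Kudekar, Kumar, Mondelli, Pfister,
\c{S}a\c{s}o\u{g}lu and Urbanke \cite{kkm} and requires a doubly transitive
group. Kumar, Calderbank and Pfister \cite{kcp} relaxed this to a transitive
group whose point stabilizers have large orbits; see \cite{nk} for an
application, and \cite{psz} for a recent result on tensor products. Kumar and
Pfister \cite[Conjecture 28]{kp} suggested that for transitive codes a growing
distance and dual distance might be enough. The cyclic group of a double
circulant code has two orbits and trivial stabilizers, so the symmetry theorems
do not apply. Nor is there a short trellis to work with, because the first row
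of $\A$ is arbitrary. What we use is that the group is commutative and has few
orbits. The resulting general statement, Theorem~\ref{th:formula}, holds for all
finite abelian groups and all finite fields.

\medskip

Section~\ref{sec:overview} states the two theorems and derives the one on double
circulant codes from the general one, first for prime lengths.
Section~\ref{sec:general} proves the general theorem: after an informal sketch,
we reduce it to a proposition on what we call stable codes, and then prove that
proposition. Section~\ref{sec:comments} treats block decoding and weight
enumerators, and shows that the hypothesis on $n$ cannot be dropped.

\section{Overview of the method, the double circulant case}\label{sec:overview}
\setcounter{subsection}{-1}

\subsection{Erasures and capacity}

Let $\F$ be a finite field, $\Omega$ a set of $N$ coordinates and
$V=\F^\Omega$. All codes are linear. For $A\subset\Omega$ let $V_A$ be the space
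of words supported in $A$, and for a code $C$ put $C_A=C\cap V_A$. A
\emph{$p$-random} subset contains each element independently with probability
$p$, and $E_p$ denotes a $p$-random subset of $\Omega$. If the coordinates in
$E$ are erased, the transmitted codeword is known up to an element of $C_E$. Its
conditional entropy is therefore
$$e_C(p)=\Ex\dim C_{E_p}.$$
Adding a coordinate $j$ to $A$ raises $\dim C_A$ by $0$ or $1$, and if it raises
it for $A$ then it does so for every larger set not containing $j$. So
$A\mapsto\dim C_A$ is supermodular, and
$$e_C'(p)=\sum_{j\in\Omega}
\Pb\big(C_{E_p\cup\{j\}}\neq C_{E_p\setminus\{j\}}\big)$$
is nondecreasing in $p$ and lies in $[0,N]$. Counting equations on one side and
using convexity on the other, we get, with $x^+=\max(x,0)$,
\begin{equation}\label{eq:trivial}
(pN-N+\dim C)^+\;\le\; e_C(p)\;\le\; p\dim C .
\end{equation}
The expected fraction of coordinates that cannot be recovered is
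$b_C(p)=p\,e_C'(p)/N$. A sequence of codes of rate $R$ \emph{achieves capacity}
(under bit decoding) if $b_C(p)\to0$ for every $p<1-R$. By convexity,
\begin{equation}\label{eq:bit}
\frac{e_C(p)}N\le b_C(p)\le\frac{e_C(p')}{(p'-p)N}\qquad(p<p'),
\end{equation}
so it is equivalent to ask that $e_C(p)=o(N)$ for every $p<1-R$.

Call $n$ \emph{admissible} if $2$ is a primitive root modulo $n$ or $n$ is a
power of $2$. For instance, all powers of $3$ and of $5$ are admissible. Double
circulant codes are the case $m=2$ of our first theorem.

\begin{theorem}\label{th:main}
For every $m\ge2$ and $\eps>0$ there exists $d_0$ with the following property.
Let $n$ be admissible and let $C$ be a binary code with parity-check matrix
$[\I_n\,|\,\A_2\,|\cdots|\,\A_m]$, where the $\A_i$ are $n\times n$ circulants.
If the minimum distance of $C$ is at least $d_0$, then for all $p\in[0,1]$
$$(mp-1)^+\,n\;\le\; e_C(p)\;\le\;(mp-1)^+\,n+\eps n .$$
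For fixed $m$, a sequence of such codes achieves capacity if and only if its
minimum distance tends to infinity.
\end{theorem}

\subsection{Sparse codes as obstructions}

Let $G$ be an abelian group of order $n$, acting on
$\Omega=G\times\{1,\dots,m\}$ by translation of the first component, so that
$N=mn$. A code preserved by this action will be called \emph{invariant}. These
are the quasi-abelian codes of index $m$, and the quasi-cyclic ones when
$G=\Z/n\Z$. An invariant code is \emph{$w$-sparse} if it is spanned by words of
weight at most $w$. The codes $\{0\}$ and $V$ are $1$-sparse.

For any code $L$, the space $L_E\cap C$ has codimension at most
$\dim L-\dim(L\cap C)$ in $L_E$. Hence
\begin{equation}\label{eq:obstruction}
e_C(p)\;\ge\;\Delta_L(p):=e_L(p)-\dim L+\dim(L\cap C).
\end{equation}
The choices $L=\{0\}$ and $L=V$ give the lower bound in \eqref{eq:trivial}. Our
general result is that some sparse $L$ always makes \eqref{eq:obstruction}
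almost tight.

\begin{theorem}\label{th:formula}
For every $m\ge1$ and $\eps>0$ there exists $w$ such that, for every finite
field $\F$, every finite abelian group $G$, every invariant code $C$ of index
$m$ and every $p\in[0,1]$,
$$0\;\le\; e_C(p)-\max_{L\ w\text{-sparse}}\Delta_L(p)\;\le\;\eps N .$$
\end{theorem}

The weight $w$ does not depend on $G$, and the characteristic of $\F$ may divide
$n$. In particular, a sequence of invariant codes of fixed index and rate $R$
achieves capacity if and only if $\max_L\Delta_L(p)=o(N)$ for every fixed $w$
and every $p<1-R$. By \eqref{eq:trivial} it is sufficient that, for every fixed
$w$, all $w$-sparse codes satisfy $\dim(L\cap C)\le R\dim L+o(N)$.

\subsection{Prime lengths with $2$ a primitive root}

Identify binary words of length $n$ with elements of $\R=\F_2[Z]/(Z^n+1)$. The
code of Theorem~\ref{th:main} is the kernel of a syndrome map
$$\sigma:\R^m\to\R,\qquad\sigma(x)=x_1+a_2x_2+\dots+a_mx_m .$$
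Invariant codes are the $\R$-submodules of $\R^m$, and
\begin{equation}\label{eq:syndrome}
\Delta_L(p)=e_L(p)-\dim\sigma(L).
\end{equation}

Suppose that $m=2$, that $n$ is prime and that $2$ is primitive modulo $n$. Then
$\R$ is the product of $\F_2$ and a field $K$ of dimension $n-1$. Let $d>2w$ and
let $L$ contain a nonzero word $x$ of weight at most $w$. If $\sigma(x)$
vanished in $K$, then $(1+Z)x$ would be a nonzero codeword of weight at most
$2w$. So $\dim\sigma(L)\ge n-1$ and $\Delta_L(p)\le(2p-1)n+1$.
Theorem~\ref{th:formula} then gives Theorem~\ref{th:main} in this case.

A nonzero word of weight less than $n$ belongs to at most two double circulant
codes, because it determines the image of $a_2$ in $K$. For $n>d_0$, the
inequality of Theorem~\ref{th:main} therefore fails for at most
$2\sum_{i<d_0}\binom{2n}{i}$ of the $2^n$ codes.

\subsection{All admissible lengths}

For composite $n$ we need a replacement for the multiplier $1+Z$.

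\begin{lemma}\label{lem:ideals}
Let $n$ be admissible and let $I\subset I'$ be ideals of $\R$ with
$\dim I'-\dim I>\alpha n$, where $\alpha>0$. Then $I'\setminus I$ contains a
word of weight less than $2/\alpha$.
\end{lemma}

\begin{proof}
If $n$ is a power of $2$, then $I'$ and $I$ are generated by $(1+Z)^{k'}$ and
$(1+Z)^{k}$ with $k\le n$ and $k-k'>\alpha n$. Let $s$ be the largest power of
$2$ not exceeding $k-k'$, and let $js$ be a multiple of $s$ in $[k',k)$. The
word $(1+Z)^{js}=(1+Z^s)^j$ lies in $I'\setminus I$ and has weight at most
$n/s<2/\alpha$.

Otherwise $n=\ell^r$ for an odd prime $\ell$, and the irreducible factors of
$Z^n+1$ are the cyclotomic polynomials $\Phi_{\ell^j}$, $0\le j\le r$. The word
$c_j=(Z^n+1)/\Phi_{\ell^j}$ generates a minimal ideal of dimension
$\varphi(\ell^j)$, and every ideal is a sum of these. Take the largest $j$ with
$c_j\in I'\setminus I$. Then $\alpha n<\sum_{i\le j}\varphi(\ell^i)=\ell^j$.
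The word $c_0$ has weight $n$, and for $j\ge1$ the word
$c_j=(1+Z^{\ell^{j-1}})(Z^n+1)/(Z^{\ell^j}+1)$ has weight $2n/\ell^j$. In both
cases the weight is less than $2/\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The lower bound is \eqref{eq:trivial}. Let $w$ be given by
Theorem~\ref{th:formula} with $\eps/(2m)$ in place of $\eps$, and take
$d_0\ge4w/\eps$. It suffices to show that
$\Delta_L(p)\le(mp-1)^+n+\eps n/2$ for every $w$-sparse $L$.

Let $I$ be the ideal generated by all components $x_i$ of all words $x\in L$,
and let $J=\sigma(L)$, an ideal contained in $I$. Suppose that
$\dim I-\dim J>\eps n/2$. The annihilator of an ideal of dimension $k$ has
dimension $n-k$, so Lemma~\ref{lem:ideals} gives
$c\in\Ann(J)\setminus\Ann(I)$ of weight less than $4/\eps$. Since
$c\notin\Ann(I)$, some $x\in L$ of weight at most $w$ has $cx\ne0$. But
$\sigma(cx)=c\,\sigma(x)=0$, so $cx$ is a nonzero codeword of weight less than
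$d_0$, a contradiction.

Thus $\dim J\ge\dim I-\eps n/2$. As $L\subset I^m$, \eqref{eq:trivial} and
\eqref{eq:syndrome} give
$$\Delta_L(p)\le pm\dim I-\dim I+\eps n/2\le(mp-1)^+n+\eps n/2 .$$
By \eqref{eq:bit}, capacity is achieved when $d\to\infty$. Conversely, the
shifts of a codeword of weight $d$ show that at least $n$ coordinates are each
unrecoverable with probability at least $p^d$. So $b_C(p)\ge p^d/m$, and
$d\to\infty$ is necessary.
\end{proof}

\section{The formula for quasi-abelian codes}\label{sec:general}

\subsection{Preview}

We must produce words of bounded weight from the sole knowledge that $\dim C_E$
is often large, although all the nonzero words of $C$ may be very heavy.

We first enlarge $C$ to a \emph{stable} code $D$. Roughly, this means that a
fixed subspace can be almost contained in $D+V_E$ for most $E$ only if it is
almost contained in $D$. We then look at $D_E$ through a window $T\subset G$ of
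bounded size. The words of $D_E$, cut down to the window, form a space $U$ of
light words, and $U\subset D+V_Y$, where $Y$ is the set of erasures outside the
window. If $U$ hardly depended on $Y$, stability would force most of $U$ into
$D$, and we would have our light words.

The dependence on $Y$ has two sources. The first is a set of $O(|T|)$
coordinates with large influence on $U$. Lemma~\ref{lem:window} chooses $T$ so
that revealing any such set leaves $U$ large; this is the only place where
commutativity is needed. The second is the many coordinates with small
influence. Lemma~\ref{lem:influence} shows that their joint effect on the
subspace $U$ itself, and not just on its dimension, is small.

Several ideas are borrowed. The passage to $D$ is the extremal argument behind
the Harder--Narasimhan filtration \cite{hn}. The choice of window is in the
spirit of the entropy theory of amenable groups \cite{ow}.
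Lemma~\ref{lem:influence} is a subspace-valued version of Talagrand's inequality
\cite{tal}, proved by a semigroup interpolation as in \cite{cl}. That commuting
circulants force light codewords was observed by MacKay and Davey \cite{md} for
sparse parity-check matrices. The question itself was suggested to us by
Hochman's theorem \cite{ho} that certain self-similar sets have exceptional
projections only at rational slopes: here the slope is $a_2$, and ratios of
light polynomials play the role of the rationals.

\subsection{Reducing the problem to stable codes}

Say that a code $D$ is \emph{$(p,\eps)$-stable} if every subspace $U\subset V$
satisfies
\begin{equation}\label{eq:stable}
\Ex\big[\dim(U+D+V_{E_p})-\dim(D+V_{E_p})\big]\;\ge\;
\eps\,\big(\dim U-\dim(U\cap D)\big).
\end{equation}

\begin{proposition}\label{prop:stable}
For every $m\ge1$ and $0<\eps<1/3$ there exists $w$ such that, whenever
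$2\eps\le p\le1-\eps$, every invariant $(p,\eps)$-stable code $D$ of index $m$
contains a $w$-sparse code $L$ with
$$e_L(p-\eps)\ge e_D(p-\eps)-\eps n .$$
\end{proposition}

We first show how this gives the theorem.

\begin{proof}[Proof of Theorem~\ref{th:formula}]
The lower bound is \eqref{eq:obstruction}. We may assume $\eps<1/3$, and it is
enough to prove the upper bound with $7\eps$ in place of $\eps$. Suppose first
that $2\eps\le p\le1-\eps$. On the set of all subspaces $D\supset C$, invariant
or not, consider
$$\Psi(D)=e_D(p)-(1-\eps)\dim D .$$
Since $(D+D')_E\supset D_E+D'_E$ and $(D\cap D')_E=D_E\cap D'_E$, we have
$\Psi(D+D')+\Psi(D\cap D')\ge\Psi(D)+\Psi(D')$. So the sum of two maximizers of
$\Psi$ is a maximizer. Let $D$ be the sum of all of them. It is invariant,
because translations preserve $C$ and $\Psi$.

We have $\dim(D+V_E)=\dim D+|E|-\dim D_E$, and likewise for $D+U$. The left side
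of \eqref{eq:stable} therefore equals
$$\dim(D+U)-\dim D-\big(e_{D+U}(p)-e_D(p)\big),$$
and the inequality $\Psi(D+U)\le\Psi(D)$ says exactly that $D$ is
$(p,\eps)$-stable.

Let $L\subset D$ be given by Proposition~\ref{prop:stable}. Since $e_D$ is
$N$-Lipschitz and $e_L$ is nondecreasing, $e_D(p)\le e_L(p)+2\eps N$. Since
$L+C\subset D$, we have $\dim D-\dim C\ge\dim L-\dim(L\cap C)$. Now
$\Psi(C)\le\Psi(D)$ gives
$$e_C(p)\le e_D(p)-(\dim D-\dim C)+\eps N\le\Delta_L(p)+3\eps N .$$
Finally, every $p\in[0,1]$ is within $2\eps$ of $[2\eps,1-\eps]$, and both
$e_C$ and $\Delta_L$ are $N$-Lipschitz.
\end{proof}

\subsection{Choosing a window}

For $T\subset G$ write $\wh T=T\times\{1,\dots,m\}$, and let $\pi_T:V\to V$ be
the map that sets to zero all coordinates outside $\wh T$. We write $A+B$ and
$A-B$ for sum sets and difference sets in $G$. We begin with two standard facts.
The first is a form of Shearer's inequality \cite{cgfs}.

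\begin{lemma}\label{lem:shearer}
Let $h$ be a submodular, translation-invariant function on the subsets of $G$
with $h(\emptyset)=0$, and let $T\ne\emptyset$. Then $h(G)/n\le h(T)/|T|$. If
$h$ is also nondecreasing, then $h(A)\le|A-T|\,h(T)/|T|$ for all $A\subset G$.
\end{lemma}

\begin{proof}
Order $A$, and let $\delta_x$ be the increment of $h$ when $x$ is added to its
predecessors in $A$. By submodularity, $h(B)\ge\sum_{x\in B}\delta_x$ for every
$B\subset A$. Each $x$ lies in $g+T$ for exactly $|T|$ values of $g$, so
$$|T|\,h(A)\le\sum_{g\in G}h\big(A\cap(g+T)\big).$$
For the first claim take $A=G$. For the second, each term is at most $h(T)$, and
it vanishes unless $g\in A-T$.
\end{proof}

\begin{lemma}\label{lem:folner}
For every nonempty $X\subset G$ and $\gamma>0$ there is a nonempty
$B\subset G$ with $|B+X|\le(1+\gamma)|B|$, whose size is bounded by a function
of $|X|$ and $\gamma$ only.
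\end{lemma}

\begin{proof}
Since $G$ is abelian, the $j$-fold sum set $jX$ has at most $(j+1)^{|X|}$
elements. Choose $j_0$ with $(1+\gamma)^{j_0}>(j_0+1)^{|X|}$. Then $B=jX$ works
for some $0\le j<j_0$.
\end{proof}

\begin{lemma}\label{lem:window}
For every $m\ge 1$, $K>0$ and $0<\alpha\le1$ there exists $t_0$ such that the
following holds. For every invariant code $D$ of index $m$ and every
$q\in[0,1]$ there is a nonempty $T\subset G$, with $|T|\le t_0$, such that
$$\Ex\dim\pi_T\big(D_{E\setminus\wh S}\big)\;\ge\;
\Big(\frac{e_D(q)}n-\alpha\Big)|T|,
\qquad\text{where } E=E_q,\ \ S=S_{E\cap\wh T},$$
for every family $(S_A)_{A\subset\wh T}$ of subsets of $G\setminus T$ with
$|S_A|\le K|T|$.
\end{lemma}

\begin{proof}
For $B\subset G$ put $h_E(B)=\dim\pi_B(D_E)$. This is a rank function, so it is
nondecreasing and submodular, and it is at most $m|B|$. Put
$$h_E(B\mid B')=h_E(B\cup B')-h_E(B')
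=\dim\pi_B\big(D_{E\setminus\wh{B'}}\big).$$
The average $h(B)=\Ex h_E(B)$ is moreover translation-invariant, and
$h(G)=e_D(q)$. Set $\eta=\alpha/(m(K+4))$ and $\gamma=\eta^2$.

\smallskip\noindent\emph{The window.}
Let $1=k_0\le k_1\le\cdots$ be a sequence that depends only on $m,K,\alpha$ and
grows as fast as is required below. The numbers
$$\beta_i=\min\{h(B)/|B| : 1\le|B|\le k_i\}$$
are nonincreasing and lie in $[0,m]$. So $\beta_{i+1}\ge\beta_i-\gamma$ for some
$i\le m/\gamma$. Write $\beta=\beta_i$, and let $T_0$ be a set attaining this
minimum, translated so that $0\in T_0$. By Lemma~\ref{lem:shearer},
\begin{equation}\label{eq:beta}
\beta\ge e_D(q)/n,\qquad h(B)\le\beta\,|B-T_0|\quad\text{for all }B\subset G.
\end{equation}
By Lemma~\ref{lem:folner}, choose $T_1$ with $|T_1+T_0|\le(1+\gamma)|T_1|$. Our
window is $T=T_1+T_0$. Its size $t$ is bounded in terms of $k_i$ and $\gamma$,
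hence in terms of $m,K,\alpha$. Also $T_1\subset T$ and $|T_1|\ge(1-\gamma)t$.

Now fix a family $(S_A)$ and write the expectation in the statement as $yt$. By
\eqref{eq:beta} it suffices to prove $y\ge\beta-\alpha$.

\smallskip\noindent\emph{A larger region.}
Let $X=\{0\}\cup T\cup\bigcup_AS_A$, a set of size at most $1+t+2^{mt}Kt$.
Apply Lemma~\ref{lem:folner} to $X-T_0$ to get a set $Q_1$ such that $Q=Q_1+X$
satisfies
$$Q_1\subset Q\subset Q-T_0,\qquad|Q-T_0|\le(1+\gamma)|Q_1| .$$
The size of $Q$ is bounded in terms of $k_i,m,K,\alpha$, and we require
$k_{i+1}$ to exceed this bound. Then
\begin{equation}\label{eq:lower}
h(Q)\ge\beta_{i+1}|Q|\ge(\beta-\gamma)|Q_1| .
\end{equation}

\smallskip\noindent\emph{Cutting holes.}
We bound $h(Q)$ from above by cutting a few translates of $T$ out of $Q$ and
then putting them back. Let $\Gamma$ be an $(\eta/t)$-random subset of $Q_1$,
independent of $E$, and let $H=\Gamma+T\subset Q$. For $g\in Q_1$ put
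$$S^g=g+S_{(E-g)\cap\wh T},$$
where $E-g$ is the translate of $E$ by $-g$. This is a subset of $Q$ disjoint
from $g+T$, and by invariance $\Ex h_E(g+T\mid S^g)=yt$. Since
$S^g\setminus H\subset Q\setminus H$, submodularity gives
\begin{align}
h_E(Q)&\le h_E(Q\setminus H)+\sum_{g\in\Gamma}h_E(g+T\mid S^g\setminus H)
\nonumber\\
&\le h_E(Q\setminus H)+\sum_{g\in\Gamma}
\Big(h_E(g+T\mid S^g)+m\,|S^g\cap H|\Big).\label{eq:holes}
\end{align}
Condition on $E$ and on $g\in\Gamma$. A point of $S^g$ can belong to $H$ only
through another element of $\Gamma$, and this has probability at most $\eta$. So
the sum in \eqref{eq:holes} has expectation at most $\eta|Q_1|(y+mK\eta)$.

For the first term, note that $x+T_0\subset H$ whenever $x\in\Gamma+T_1$. So
$(Q\setminus H)-T_0$ and $\Gamma+T_1$ are disjoint subsets of $Q-T_0$. A point
that lies in $g+T_1$ for exactly $\nu$ elements $g$ of $Q_1$ has $\nu\le t$, so
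it belongs to $\Gamma+T_1$ with probability at least $(1-\eta)\nu\eta/t$. Hence
$$\Ex|\Gamma+T_1|\ge(1-\eta)\frac\eta t\,|Q_1||T_1|\ge\eta(1-2\eta)|Q_1|,$$
and \eqref{eq:beta} gives
$\Ex h_E(Q\setminus H)\le\beta\,(1+\gamma-\eta+2\eta^2)\,|Q_1|$.

Taking expectations in \eqref{eq:holes} and comparing with \eqref{eq:lower}, we
obtain
$$\beta-\eta^2\le\beta(1-\eta+3\eta^2)+\eta(y+mK\eta).$$
As $\beta\le m$, this yields $y\ge\beta-m(K+4)\eta=\beta-\alpha$.
\end{proof}

\subsection{Random subspaces with small influences}

We use the subspace metric $\dist(U,U')=\dim(U+U')-\dim(U\cap U')$.

\begin{lemma}\label{lem:influence}
For every $0<\eps\le1/2$ and $\kappa>0$ there exists $\tau>0$ with the following
property. Let $Y\mapsto U(Y)$ be a map from the subsets of a finite set $J$ to
the subspaces of $V$, such that adding one element to $Y$ moves $U(Y)$ by
distance at most $1$. Let $Y,Y'$ be independent $r$-random subsets of $J$, with
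$\eps\le r\le1-\eps$, and suppose that
$$\Inf_j:=\Pb\big(U(Y\cup\{j\})\ne U(Y\setminus\{j\})\big)\le\tau
\quad\text{for all }j\in J.$$
Then $\Ex\dist\big(U(Y),U(Y')\big)\le\kappa\sum_j\Inf_j$.
\end{lemma}

\begin{proof}
Obtain $Y^\rho$ from $Y$ by keeping the status of each element with probability
$\rho$ and resampling it otherwise. For an event $\mathcal A$ of probability
$a$, the Fourier expansion of its indicator function gives
$$s(\rho):=\Pb(Y\in\mathcal A,\ Y^\rho\in\mathcal A)=\sum_kW_k\rho^k,
\qquad W_k\ge0,\quad\sum_kW_k=a .$$
The hypercontractivity theorem for product spaces \cite[Chapter 10]{od} states
that, if every outcome in every factor has probability at least $\eps$, the
noise operator with parameter $\eps^{1/4}/\sqrt3$ is a contraction from
$L^{4/3}$ to $L^2$. Thus $s(\rho_0)\le a^{3/2}$ for $\rho_0=\sqrt\eps/3$.
H\"older's inequality gives
$s(\rho_0^\theta)\le s(1)^{1-\theta}s(\rho_0)^\theta$ for $0\le\theta\le1$, and
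$s$ is nondecreasing. Therefore, for $0<\rho<1$,
\begin{equation}\label{eq:hyper}
s(\rho)\le a^{1+\theta(\rho)/2},\qquad
\theta(\rho)=\min\Big(1,\frac{\log\rho}{\log\rho_0}\Big)>0 .
\end{equation}

Let $f(\rho)=\Ex\dist(U(Y),U(Y^\rho))$. Then $f(1)=0$, and we must bound $f(0)$.
The joint law of the status of one element in $Y$ and in $Y^\rho$ is affine in
$\rho$. Its derivative is $r(1-r)$ on the outcomes $11$ and $00$, and $-r(1-r)$
on the outcomes $10$ and $01$. Hence
$$f'(\rho)=r(1-r)\sum_{j\in J}\Ex\big[d^j_{11}+d^j_{00}-d^j_{10}-d^j_{01}\big],$$
where $d^j_{uv}$ is the distance when the status of $j$ is set to $u$ in $Y$ and
to $v$ in $Y^\rho$. By the triangle inequality the bracket is at most $2$ in
absolute value. It vanishes unless changing the status of $j$ changes both
$U(Y)$ and $U(Y^\rho)$. Applying \eqref{eq:hyper} to the event that defines
$\Inf_j$, we get
$$f(0)\le\int_0^1|f'(\rho)|\,d\rho\le
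\frac12\Big(\int_0^1\tau^{\theta(\rho)/2}\,d\rho\Big)\sum_j\Inf_j .$$
The last integral tends to $0$ with $\tau$, by dominated convergence.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:stable}}

Put $q=p-\eps$ and $M=2m/\eps$. Let $\tau$ be given by
Lemma~\ref{lem:influence} for $\kappa=\eps^2/(2M)$. Let $T$, of size
$t\le t_0$, be given by Lemma~\ref{lem:window} for $D$ and $q$, with
$K=m/(\eps\tau)$ and $\alpha=\eps/2$. Then $w=mt_0$ depends only on $m$ and
$\eps$.

Fix an erasure pattern $A\subset\wh T$ inside the window. For
$S\subset G\setminus T$ and $r\in[q,p]$, let
$$u_A(S,r)=\Ex\dim\pi_T(D_{A\cup Y}),$$
where $Y$ is an $r$-random subset of $\Omega\setminus(\wh T\cup\wh S)$. This is
a nondecreasing polynomial function of $r$ with values in $[0,mt]$. Choose
$(S_A,r_A)$ to minimize
\begin{equation}\label{eq:penalty}
u_A(S,r)+\eps\tau|S|+Mt\,(p-r).
\end{equation}
Comparison with $(\emptyset,p)$ shows that the minimum is at most $mt$. So
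$|S_A|\le Kt$ and $p-r_A\le\eps/2$. In particular $r_A>q\ge\eps$.

Let $Y,Y'$ be independent $r_A$-random subsets of
$J=\Omega\setminus(\wh T\cup\wh{S_A})$, and put $U(Y)=\pi_T(D_{A\cup Y})$.
Adding one element to $Y$ enlarges $U(Y)$ by at most one dimension. Minimality
gives us two bounds on the influences.
\begin{itemize}
\item Decreasing $r$ from $r_A$ cannot decrease \eqref{eq:penalty}. So
$\sum_j\Inf_j=\frac{\partial u_A}{\partial r}(S_A,r_A)\le Mt$.
\item Let $j=(g,i)\in J$. Removing $j$ from $Y$ lowers $\Ex\dim U(Y)$ by
$r_A\Inf_j$, and adding $g$ to $S_A$ lowers it by at least as much. So
$r_A\Inf_j\le\eps\tau$, whence $\Inf_j\le\tau$.
\end{itemize}
Lemma~\ref{lem:influence} now gives
\begin{equation}\label{eq:close}
\Ex\dist\big(U(Y),U(Y')\big)\le\kappa Mt=\eps^2t/2 .
\end{equation}

Since $r_A\le p$, we may couple $Y$ with $E_p$ so that $Y\subset E_p$ and the
pair is independent of $Y'$. A word of $D_{A\cup Y}$ differs from its image
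under $\pi_T$ by a word supported in $Y$. So $U(Y)\subset D+V_{E_p}$, and
$$\dim\big(U(Y')+D+V_{E_p}\big)-\dim\big(D+V_{E_p}\big)\le
\dist\big(U(Y),U(Y')\big).$$
Apply \eqref{eq:stable} to $U(Y')$ for each value of $Y'$, average, and use
\eqref{eq:close}. This gives
$$\Ex\big[\dim U(Y')-\dim(U(Y')\cap D)\big]\le\eps t/2 .$$
The words of $U(Y')$ are supported in $A$, so $U(Y')\cap D\subset D_A$.
Therefore
$$\dim D_A\ge u_A(S_A,r_A)-\eps t/2\ge u_A(S_A,q)-\eps t/2 .$$

Now let $A=E_q\cap\wh T$ be random. The expectation of $u_A(S_A,q)$ is the
quantity bounded in Lemma~\ref{lem:window}, so
\begin{equation}\label{eq:local}
\Ex\dim D_{E_q\cap\wh T}\ge\Big(\frac{e_D(q)}n-\eps\Big)t .
\end{equation}
Let $L\subset D$ be the sum of all translates of $D_{\wh T}$. It is $w$-sparse,
and $L_A=D_A$ for $A\subset\wh T$. The function
$\psi(B)=\Ex\dim L_{E_q\cap\wh B}$ is supermodular and translation-invariant.
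By Lemma~\ref{lem:shearer} applied to $-\psi$, and by \eqref{eq:local},
$$\frac{e_L(q)}n=\frac{\psi(G)}n\ge\frac{\psi(T)}t\ge\frac{e_D(q)}n-\eps .$$
This proves the proposition.\qed

\section{Comments}\label{sec:comments}

Theorem~\ref{th:main} makes explicit examples easy to find. As in \cite{gl},
let the first row of $\A$ have weight $k$ and let the differences of its support
be distinct modulo $n$. One may take $\sum_{i<k}Z^{2^i}$ with $2^k\le n$. Two
columns of $\A$ then share at most one position, so a codeword with
$1\le j\le k$ ones in its right half has weight at least $j(k+2-j)$. Hence
$d\ge k+1$, and at admissible lengths capacity is achieved as soon as
$k\to\infty$.

When the distance is linear, as for the codes of \cite{gz}, we also obtain block
decoding.

\begin{corollary}\label{cor:block}
Let $\delta>0$ and $0<p<1/2$. There exists $c>0$ such that, for all large
admissible $n$, every $[2n,n]$ double circulant code with $d\ge\delta n$ has
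block erasure probability $\Pb(C_{E_p}\ne\{0\})\le2^{-cn}$.
\end{corollary}

\begin{proof}
Fix $p<p'<1/2$ and put $a=\frac\delta2\log_2(p'/p)$. By Theorem~\ref{th:main},
$e_C(p')\le an/2$ for large $n$. By the bounded differences inequality,
$\dim C_{E_{p'}}\le an$ except with probability $e^{-a^2n/4}$. Obtain $E_p$ by
keeping each element of $E_{p'}$ with probability $p/p'$. Each of the at most
$2^{an}$ nonzero words of $C_{E_{p'}}$ survives with probability at most
$(p/p')^{\delta n}=2^{-2an}$.
\end{proof}

By \cite[Theorem 2]{bh}, a family of binary linear codes of rate $R$ that
achieves erasure capacity under block decoding has vanishing block error on
every symmetric channel with Bhattacharyya parameter less than $1-R$. So all the
codes of Corollary~\ref{cor:block}, however small $\delta$ is, are reliable on
the binary symmetric channel with crossover probability below
$(2-\sqrt3)/4\approx0.067$.

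The weight enumerator $W_C(z)=\sum_{x\in C}z^{{\rm wt}(x)}$, whose average is
the object of the probabilistic method, is also determined to exponential order
for each individual code.

\begin{corollary}
For double circulant codes with $n$ admissible and $d\to\infty$ we have,
uniformly in $z\in[0,1]$,
$$W_C(z)=2^{o(n)}\max\big(1,\,2^{-n}(1+z)^{2n}\big).$$
\end{corollary}

\begin{proof}
The lower bound follows from the zero word and the MacWilliams identity.
Samorodnitsky's inequality \cite[Proposition 1.3]{sam}, applied to a
parity-check matrix, states that
$\log_2\Ex|C_{E_z}|\le e_C(\log_2(1+z))$ for every binary linear code. Since
$\Ex|C_{E_z}|=W_C(z)$, Theorem~\ref{th:main} gives the upper bound.
\end{proof}

Some condition on $n$ is needed in Theorem~\ref{th:main}. Among primes we can
say exactly which.

\begin{proposition}
Let $n$ tend to infinity through primes, and let $s=s(n)$ be the index of the
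subgroup generated by $2$ in $(\Z/n\Z)^*$. If $s\le2$ throughout, every sequence
of $[2n,n]$ double circulant codes with $d\to\infty$ achieves capacity. If
$s\ge3$ throughout, some sequence with $d\to\infty$ does not.
\end{proposition}

\begin{proof}
We have $\R=\F_2\times K_1\times\dots\times K_s$, where the $K_i$ are fields of
dimension $(n-1)/s$. Let $\omega$ be a primitive $n$th root of unity. A nonzero
$f\in\R$ of weight at most $w$ cannot vanish at $\omega^i$ for all $i$ in a
$w$-term arithmetic progression in $\{0,\dots,n-1\}$, by the Vandermonde
determinant. By Szemer\'edi's theorem \cite{sz}, a subset of $\{0,\dots,n-1\}$
with no such progression has size $o(n)$. So a nonzero polynomial of bounded
weight vanishes in only a fraction $o(1)$ of the $K_i$.

The case $s=1$ is part of Theorem~\ref{th:main}. Let $s=2$, fix $w$, and let $n$
be so large that $d>2w$ and that nonzero polynomials of weight at most $w^2$
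vanish in neither $K_1$ nor $K_2$. Let $L\ne\{0\}$ be $w$-sparse. If two of its
words of weight at most $w$ have $x_1x_2'+x_2x_1'\ne0$, then $L$ contains
$K_1^2$ and $K_2^2$, so $\Delta_L(p)\le2pn-(n-1)$. Otherwise the image of $L$ in
each $K_i^2$ is a line, and $\dim L\le n+1$. In that case $\sigma(L)$ contains
$K_1$ or $K_2$, for if not, $(1+Z)x$ would be a nonzero codeword of weight at
most $2w$ for some $x\in L$. So $\Delta_L(p)\le p(n+1)-(n-1)/2$. In both cases
$\Delta_L(p)\le(2p-1)^+n+2$, and Theorem~\ref{th:formula} applies.

Let $s\ge3$. Choose $a_2$ to vanish in exactly $\lceil0.6s\rceil$ of the $K_i$,
which is a fraction between $0.6$ and $0.8$. Let $(a_2u,u)$ be a codeword of
bounded weight, with $n$ large. Then $a_2u$ vanishes in at least $0.6s$ of the
fields, so $a_2u=0$. Then $u$ vanishes in at least $0.2s$ of them, so $u=0$.
Thus $d\to\infty$. But the subcode $\{(0,u):a_2u=0\}$ has dimension at least
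$0.6(n-1)$ and is supported on $n$ coordinates. So $e_C(p)\ge(p-0.4)n-1$, and
capacity is not achieved.
\end{proof}

Our argument leaves three questions open. The bound it gives for $d_0$ is of
tower type, because of the sequence $(k_i)$ in Lemma~\ref{lem:window}, and we do
not know the true dependence on $\eps$. We do not know whether
$d/\log n\to\infty$ is enough for block decoding at admissible lengths. Finally,
Lemma~\ref{lem:influence} relies on the fact that one erasure changes a subspace
by a whole dimension or not at all, and we do not prove that these codes achieve
the capacity of the binary symmetric channel.

\end{document}
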